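# Two-sample Behrens–Fisher problems in any dimension: the optimal order of size control at near-oracle power under $q$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the equality of two high-dimensional mean vectors are judged largely by how close their sizes are to the nominal level. We determine how close they can be. Suppose that the observations are i.i.d. within each sample and that their one-dimensional projections have bounded standardized $q$th moments, for some $q>2$. Let $n_1$ be the smaller sample size. Among tests whose power is within a small fixed tolerance of that of the oracle $L^2$-norm test, the smallest worst-case size error is of exact order $n_1^{-(q-2)}$. The constants do not depend on the dimension, the covariance matrices or the larger sample size, and the data may be skewed or discrete. Four moments thus give the order $n_1^{-2}$, which Welch's test has for univariate normal data. The order is attained by a randomized sign-change test with an explicit jackknife-type correction. The tolerance can be sent to zero at the cost of an arbitrarily slowly growing factor. The test is then asymptotically equivalent to the normal reference $F$-type test with its exact reference quantile.

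**KEY WORDS**: High-dimensional Behrens–Fisher problem; higher-order accuracy; minimax size error; normal reference test; randomization test.

## 1 Introduction

Two-sample comparisons in genomics involve few subjects and many variables. The COVID-19 data analysed by Zhu, Wang and Zhang (2022) consist of 20,460 RNA sequencing measurements on 24 controls and 62 patients. Such data are discrete and usually skewed, and little is known about their covariance matrices. It is therefore important to know how accurately a test can hold its level without assumptions on these features.

Consider two independent samples of $p$-vectors,
$$y_{i1},\dots,y_{in_i}\ \text{ i.i.d. with }\ \mathrm E(y_{i1})=\mu_i,\quad \mathrm{Cov}(y_{i1})=\Sigma_i,\qquad i=1,2,\tag{1}$$
labelled so that $n_1\le n_2$. The Behrens–Fisher (BF) problem is to test
$$H_0:\mu_1=\mu_2\quad\text{against}\quad H_1:\mu_1\ne\mu_2\tag{2}$$
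when $\Sigma_1$ and $\Sigma_2$ are unknown and unrelated.

For $p=1$ and normal data, Welch's test has size error $O(n_1^{-2})$. The series of Welch (1947) reaches higher orders, and James (1954) extended it to fixed $p$. For non-normal data in fixed dimension, the symmetric bootstrap also has error $O(n_1^{-2})$ (Hall, 1988), and iteration improves it (Beran, 1988; Hall and Martin, 1988). These results rest on Edgeworth expansions, so they need many moments and a smoothness condition that excludes counts. Hall and Jing (1995) studied uniform coverage errors for a scalar mean. They obtained the order $n_1^{-1/2}$ with three moments and $n_1^{-1}$ for smooth laws with four.

For large $p$, Dempster (1958), Bai and Saranadasa (1996) and Chen and Qin (2010) based tests on the distance between the sample means. Put $\Psi=\Sigma_1/n_1+\Sigma_2/n_2$ and let $\hat\Psi$ be its usual unbiased estimator. The statistics of Chen and Qin (2010) and of Zhu, Wang and Zhang (2022) are
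$$T_{CQ}=\|\bar y_1-\bar y_2\|^2-\operatorname{tr}(\hat\Psi),\qquad F_{n,p}=\|\bar y_1-\bar y_2\|^2/\operatorname{tr}(\hat\Psi).\tag{3}$$
Following Zhang et al. (2021), the latter authors refer $F_{n,p}$ to its null law under normality, the *normal reference*, and approximate this law by an $F$-distribution. Their aim is better size control for normal and non-normal data.

Wang and Xu (2022) constructed a sign-change test whose size error tends to zero for arbitrary covariance matrices under a fourth-moment condition. Finite-sample level control is available under normality or symmetry (Wang, 2026a,b). Higher-order bootstrap accuracy in growing dimension has been obtained by Zhilova (2020), when $p$ is small relative to the sample size, and by Koike (2024), for maxima under structural conditions.

We ask for the best size control that any test can have in problem (1)–(2) while keeping the power of these tests. With $q>2$ bounded standardized moments, and a small fixed tolerance on power, the answer is
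$$\text{minimax size error}\ \asymp\ n_1^{-(q-2)},$$
uniformly in $p$ and $n_2$. This is the square of the order $n_1^{-(q-2)/2}$ that Edgeworth theory associates with $q$ moments. To our knowledge the result is new even for $p=1$.

The upper bound starts from a sign-change test, which is exact for symmetric data. Its size error comes from the part of the test function that is odd in individual observations. The linear term of an odd part is harmless, because the observations have mean zero under $H_0$. We remove the nonlinear terms by recomputing the test with a few observations rescaled. No cumulants or eigenvalues are estimated. Each observation then leaves an error of order $n_1^{-q/2}$. Because the test is unchanged when all signs are reversed, these errors enter only in pairs.

Several ingredients are classical. The reduction to differences is in the spirit of Scheffé (1943). Monte Carlo randomization goes back to Dwass (1957), and sign changes for statistics like $T_{CQ}$ were used by Wang and Xu (2019, 2022). The correction combines the signed averages of the generalized jackknife (Schucany, Gray and Owen, 1971) with multipliers having prescribed moments, as in the wild bootstrap (Liu, 1988; Mammen, 1993). The lower bound is a second-order version of the contamination argument of Bahadur and Savage (1956).

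Section 2 presents the test and the main results. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Results

### 2.1 Conditions and benchmarks

Write $\|X\|_q=(\mathrm E|X|^q)^{1/q}$ and $\delta=\mu_1-\mu_2$. Let $\|\cdot\|_F$ be the Frobenius norm and $Z$ a standard normal variable. We use two conditions.

**C1.** $2\le n_1\le n_2$ and $\Sigma_1+\Sigma_2\neq0$.

**C2.** For constants $q>2$ and $K\ge1$,
$$\|u^\top(y_{i1}-\mu_i)\|_q\le K(u^\top\Sigma_iu)^{1/2}\quad\text{for all }u\in\mathbb R^p,\ i=1,2.$$

The factor model of Zhu, Wang and Zhang (2022) implies Condition C2 with $q=4$, and so does the moment assumption of Wang and Xu (2022). The dimension, the spectra and the ratio $n_2/n_1$ are unrestricted.

Let $\mathcal P$ be the class of pairs of laws on $\mathbb R^p$ satisfying these conditions, and $\mathcal P_0$ the subclass with $\delta=0$. A test $\psi$ is a statistic with values in $[0,1]$, read as the probability of rejection. For a fixed level $\alpha\in(0,1)$, its worst-case size error is
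$$\operatorname{err}(\psi)=\sup_{\mathcal P_0}|\mathrm E\psi-\alpha|.$$

The constant test $\psi=\alpha$ has no size error, so a requirement on power is needed. Let $\xi\sim N(0,\Psi)$ and let $c^*$ be the upper $\alpha$ quantile of $\|\xi\|^2$. The *oracle power* is
$$\beta^*=\Pr(\|\xi+\delta\|^2>c^*).$$
It is the power of the $L^2$-norm test for normal data with known covariance matrices.

We also compare with the *ideal normal reference test* $\phi^*=1\{F_{n,p}>F^*_\alpha\}$. Here $F^*_\alpha$ is the exact upper $\alpha$ quantile of $F_{n,p}$ for normal samples with equal means and the true $\Sigma_1,\Sigma_2$.

### 2.2 A corrected sign-change test

Choose integers $Q\ge4$ and $L\ge2$, and suppose that $n_1\ge9L$. The integer $Q$ is the largest moment order that the test will exploit, while $L$ controls the loss of power. The construction does not use $q$ or $K$.

*Step 1: differences.* Put $N_0=\lfloor n_1/L\rfloor$ and $L'=\lfloor Ln_2/n_1\rfloor$. Form $N_0$ disjoint blocks of size $L$ from the first sample and $N_0$ of size $L'$ from the second. Let $x_i$ be the difference of the two $i$th block means. The $x_i$ are i.i.d. with mean $\delta$.

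*Step 2: scaling and trimming.* Put $m=\lfloor\sqrt{N_0}\rfloor$ and $N=N_0-2m$. Split the last $2m$ differences into two pilot groups of size $m$, and let $\hat\Gamma_1,\hat\Gamma_2$ be their averages of $x_ix_i^\top$. Define
$$\hat\tau^2=\operatorname{tr}(\hat\Gamma_1\hat\Gamma_2),\qquad z_i=\frac{x_i\,1\{x_i^\top\hat\Gamma_1x_i\le N\hat\tau^2\}}{(N\hat\tau)^{1/2}},\quad i=1,\dots,N,\tag{4}$$
with $z_i=0$ if $\hat\tau=0$.

*Step 3: a smooth sign-change test.* Let $\varepsilon_{0i}=1$, and let $\varepsilon_{li}$, $1\le l\le L$, be independent fair signs. Put
$$U_l=\sum_{i\ne j}\varepsilon_{li}\varepsilon_{lj}z_i^\top z_j,\qquad l=0,\dots,L.$$
Write $[x]_0^1=\min\{1,\max(0,x)\}$. For $u=(u_0,\dots,u_L)$ let
$$\chi(u)=\big[\alpha(L+1)-\#\{l\ge1:u_l>u_0\}\big]_0^1,\qquad G(u)=\frac\alpha L+\Big(1-\frac1L\Big)\mathrm E\,\chi(u+e/L).$$
The coordinates of $e$ are i.i.d. with a fixed $C^\infty$ density supported in $[-1,1]$. Define
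$$g=g(z_1,\dots,z_N)=G(U_0,\dots,U_L).$$
This is a smooth function on $(\mathbb R^p)^N$ with values in $[\omega,1-\omega]$, where $\omega=\min(\alpha,1-\alpha)/L$.

*Step 4: the correction.* For a function $f$ of $z_1,\dots,z_N$ and a real number $w$, put
$$O_i^wf=\tfrac12\{f(\dots,wz_i,\dots)-f(\dots,-wz_i,\dots)\}.$$
Let $\nu=\lfloor Q/2\rfloor$ and $J=2Q-5$. For $t\ge1$ let $c_1,\dots,c_\nu$ solve the Vandermonde system
$$\sum_{k=1}^\nu c_k(kt)=0,\qquad\sum_{k=1}^\nu c_k(kt)^r=-1\quad(r=3,5,\dots,2\nu-1).\tag{5}$$
Dividing the equation of degree $r$ by $t^r$ shows that $\sum_k|c_k|=O(t^{-3})$. Take the least positive integer $t$ with $\sum_k|c_k|\le2^{-J-1}\omega$. Then $t=O(L^{1/3})$.

Put $D_i=\sum_kc_kO_i^{kt}$, and $D_A=\prod_{i\in A}D_i$ for $A\subset\{1,\dots,N\}$. The proposed test is
$$\phi=[\tilde\phi]_0^1,\qquad\tilde\phi=g+\sum_{1\le|A|\le J}D_Ag.\tag{6}$$
For example, $Q=4$ gives $J=3$ and $D_i=(2O_i^t-O_i^{2t})/(6t^3)$.

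### 2.3 Size control

**Theorem 1.** *Under Conditions C1 and C2 with $2<q\le Q$, for all $p\ge1$ and $n_2\ge n_1\ge9L$,*
$$\operatorname{err}(\phi)\le C\,L^{\kappa}\,n_1^{-(q-2)}.$$
*Here $\kappa$ depends only on $Q$, and $C$ only on $\alpha$, $Q$, $q$ and $K$.*

**Remark 1.** One test has the stated order simultaneously for all $q\in(2,Q]$ and all $K$. Applying it after subtracting $\delta_0$ from the first sample, for each $\delta_0$, gives a confidence region for $\delta$ with the same coverage error.

### 2.4 Asymptotic power

**Theorem 2.** *Fix $\alpha$, $Q$, $K$ and $2<q\le Q$. If $L\to\infty$ and $\log L=o(\log n_1)$, then*
$$\sup_{\mathcal P}\big\{\mathrm E|\phi-\phi^*|+|\mathrm E\phi-\beta^*|\big\}\to0,$$
*uniformly in $p$ and in $n_2\ge n_1$.*

The supremum covers all mean differences, so no local alternative is assumed. With $L=\lceil\log n_1\rceil$, the test has oracle power in the limit and size error $O\{n_1^{-(q-2)}(\log n_1)^\kappa\}$. A slower choice of $L$ replaces the logarithmic factor by any prescribed divergent sequence.

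### 2.5 Optimality

**Theorem 3.** *Let $q>2$, $K>\|Z\|_q$ and $0<\eta\le1$. There are positive constants $\epsilon_0=\epsilon_0(\alpha,\eta)$ and $c=c(\alpha,\eta,q,K)$ with the following property. Let $p\ge1$ and $n_2\ge n_1\ge2$. Let $\Sigma\ne0$ be a covariance matrix whose largest eigenvalue is at least $\eta\|\Sigma\|_F$. If a test $\psi$ satisfies $|\mathrm E\psi-\beta^*|\le\epsilon_0$ for all normal samples with $\Sigma_1=\Sigma_2=\Sigma$, then*
$$\operatorname{err}(\psi)\ge c\,n_1^{-(q-2)}.$$

For a tolerance $\epsilon>0$, define the minimax size error
$$\mathcal E_\epsilon=\inf\Big\{\operatorname{err}(\psi):\ \sup_{\mathcal P}|\mathrm E\psi-\beta^*|\le\epsilon\Big\}.$$
The three theorems determine its order.

**Theorem 4.** *Let $q>2$, $K>\|Z\|_q$ and $0<\epsilon\le\epsilon_0(\alpha,1)$. There are positive constants $c,C,n_0$, depending only on $\alpha,q,K,\epsilon$, such that for all $p\ge1$ and $n_2\ge n_1\ge n_0$,*
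$$c\,n_1^{-(q-2)}\le\mathcal E_\epsilon\le C\,n_1^{-(q-2)}.$$

**Remark 2.** The two-sided nature of (2) is essential. For $p=1$, consider a test whose power is close to that of the one-sided $z$-test. The proof of Theorem 3, with first differences in place of second differences, gives a size error of at least $c\,n_1^{-(q-2)/2}$.

**Remark 3.** Averaging $\phi$ over the signs and over the orderings of each sample leaves its power function unchanged. The result does not depend on the order of the data.

Alternatively, external randomization can be avoided by the device of von Neumann (1951). Set aside $m$ further pairs of differences, which does not affect the proofs. By (A.2) below, applied to the centred differences, and Hölder's inequality, the members of a pair differ with probability at least some $c(q,K)>0$. Comparing unequal members lexicographically gives independent fair bits. These are the binary digits of a variable whose distribution function is within $O(e^{-cm})$ of the uniform one. Reject when this variable is below the average of $\phi$ over the signs. Theorem 4 therefore also holds for nonrandomized tests.

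## 3 Examples

Zhu, Wang and Zhang (2022) simulate factor models with independent normal, $t_4$ or centred $\chi^2_1$ factors. By Rosenthal's inequality, Condition C2 holds whenever the factors have a finite $q$th moment, with $K$ independent of the loadings.

For normal and $\chi_1^2$ factors, Theorem 1 with fixed $L$ gives the order $n_1^{-(Q-2)}$ for any chosen $Q$. The same holds for Poisson factors with means bounded away from zero. For $t_4$ factors, whose fourth moment is infinite, it gives $O(n_1^{-a})$ for every $a<2$.

In contrast, the error of the $F$-approximation need not vanish. Take normal data with both covariance matrices proportional to $0.9I_p+0.1\,\mathbf 1\mathbf 1^\top$, as in their first simulation. As the sample sizes and $p$ grow, $F_{n,p}$ tends in law to $0.9+0.1\chi_1^2$ under $H_0$, while the fitted law tends to that of $\chi^2_{100}/100$. At level 5% the limiting size is $\Pr(\chi_1^2>3.434)\approx6.4\%$. These matrices have a dominant eigenvalue, so they are also of the kind covered by Theorem 3.

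## 4 Concluding Remarks

Under Conditions C1 and C2, the best worst-case size error at near-oracle power is determined by the smaller sample size and the number of moments. High dimension, unequal covariance matrices and discreteness do not change its order.

The results concern orders. The constants in Theorem 1 are large, (6) requires $O(N^J)$ evaluations of $G$, and we make no claim about numerical performance in small samples.

Two questions remain open. The first is whether the slowly growing factor can be removed when the power tolerance tends to zero. The second is how much smaller the error can be over classes with no dominant eigenvalue, which Theorem 3 does not cover.

## APPENDIX: Technical proofs

Put $s=\min(q,3)$ and $\gamma=s/2-1>0$. Since $q\le Q$ and $J+1=2Q-4$, we have $\gamma(J+1)\ge q-2$.

We write $X\lesssim Y$ if $X\le CL^\kappa Y$, with $C$ and $\kappa$ as in Theorem 1 but varying from line to line. Since $N\ge n_1/(6L)$, we may assume that $N$ exceeds any given constant. The number $W=\nu t\lesssim1$ bounds all weights used in (6).

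We use Rosenthal's inequality in Hilbert space (Pinelis, 1994). For independent centred vectors $\xi_j$, a Hilbert seminorm $|\cdot|$ and $r\ge2$,
$$\Big\|\,\big|\textstyle\sum_j\xi_j\big|\,\Big\|_r\le C_r\Big\{\big(\sum_j\mathrm E|\xi_j|^2\big)^{1/2}+\big(\sum_j\mathrm E|\xi_j|^r\big)^{1/r}\Big\}.\tag{A.1}$$

### The pilot samples

Let $\Sigma_x=\mathrm{Cov}(x_1)$, $\Gamma=\Sigma_x+\delta\delta^\top$, $\tau=\|\Gamma\|_F$ and $\Lambda=N\|\delta\|^2/\tau$. There is $K_1=K_1(q,K)$ such that, for every positive semidefinite $H$,
$$\|(x_1^\top Hx_1)^{1/2}\|_q\le K_1\{\operatorname{tr}(H\Gamma)\}^{1/2}.\tag{A.2}$$
For $H$ of rank one this follows from Condition C2 and (A.1). The general case follows by spectral decomposition and Minkowski's inequality in $L^{q/2}$.

Suppose that $Y\ge0$, $\mathrm EY=1$ and $\mathrm EY^{q/2}\le K_1^q$. Then $\mathrm E(Y-h)_+\le K_1^qh^{1-q/2}$. By truncation at $h$, the mean $\bar Y$ of $m$ independent copies tends to 1 in probability, uniformly over such laws. Truncation and Hoeffding's inequality also give $\Pr(\bar Y<1/2)\le e^{-cm}$.

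Apply this to $\operatorname{tr}(\hat\Gamma_1\Gamma)$, to $\hat\tau^2$ given $\hat\Gamma_1$, and to $x_i^\top\hat\Gamma_1x_i$ given $x_i$. We obtain $\hat\tau/\tau\to1$ in probability. Moreover, outside an event of probability $(N+2)e^{-cm}$,
$$\hat\tau^2\ge\tfrac12\operatorname{tr}(\hat\Gamma_1\Gamma)\ge\tfrac14\tau^2,\tag{A.3}$$
and every $x_i$ retained in (4) satisfies $x_i^\top\Gamma x_i\le2N\hat\tau^2$.

Since $0\le\phi\le1$, the exceptional event is negligible for both Theorems 1 and 2. We therefore add the requirement $x_i^\top\Gamma x_i\le2N\hat\tau^2$ to the indicator in (4). Until the end of the proof of Theorem 1, we condition on pilot samples satisfying (A.3). By (A.2) and Markov's inequality,
$$\Pr(x_i\text{ is trimmed})\le CN^{-q/2}.\tag{A.4}$$

For vectors, define the seminorm $|u|=\{u^\top\Gamma u/(2\hat\tau)\}^{1/2}$. Call a random vector $z$ *regular* if
$$|z|\le1,\qquad\big\||z|\big\|_q\le K_0N^{-1/2},\qquad\|u^\top z\|_q\le K_0N^{-1/2}|u|\quad\text{for all }u.$$
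Here $K_0=K_0(q,K)\ge1$ is a sufficiently large constant. By (A.2) and (A.3), the $z_i$ are regular.

Apply Hölder's inequality and (A.4) to the trimmed part of $x_i$. This gives
$$\mathrm Ez_i=(N\hat\tau)^{-1/2}\delta+N^{-(q-1)/2}z^\circ,\tag{A.5}$$
where $z^\circ$ is a deterministic regular vector. Since $\delta^\top\Gamma\delta\le\Lambda\tau^2/N$ and $q>2$, it follows that
$$|\mathrm Ez_i|\le C(1+\Lambda)^{1/2}/N.\tag{A.6}$$

### Two lemmas

The first lemma controls derivatives of high order in several observations, using only $q$ moments of each.

**Lemma 1.** *Fix the signs $\varepsilon_{li}$, a set $A$ with $1\le|A|\le2^JJ$, and numbers $d_i\in[1,q]$, $i\in A$. Let $z_1,\dots,z_N$ be any independent regular vectors such that (A.6) holds for $i\notin A$. For $w\in[-W,W]^A$, let $g(w)$ be the value of $g$ when $z_i$ is replaced by $w_iz_i$, $i\in A$. There are random variables $\rho_i\ge0$ such that*
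$$\sup_w\Big|\prod_{i\in A}\partial_{w_i}^{r_i}\,g(w)\Big|\lesssim\prod_{i\in A}\rho_i^{r_i}\quad\text{for all integers }0\le r_i\le Q,\tag{A.7}$$
$$\mathrm E\prod_{i\in A}\min(\rho_i,\rho_i^{d_i})\lesssim(1+\Lambda)^{q|A|/2}N^{-\sum_id_i/2}.\tag{A.8}$$

*Proof.* Put $S_l=\sum_{j\notin A}\varepsilon_{lj}z_j$. For distinct $i,j\in A$ define
$$b_{ij}=|z_i^\top z_j|,\qquad a_i=|z_i|+\sum_{l=0}^L|z_i^\top S_l|,\qquad m_i=\max\Big(a_i,\max_{j\in A\setminus\{i\}}b_{ij}\Big).$$

We order $A$ in blocks of size one or two, breaking ties by index. At each stage take an unplaced $i$ with the largest $m_i$.

- If $m_i=a_i$, or $m_i=b_{ik}$ for some $k$ already placed, place $i$ next as a singleton.
- Otherwise $m_i=b_{ij}$ for an unplaced $j$, and maximality forces $m_j=m_i$. Place these two indices next as a pair, the one with the larger exponent $d$ first.

Write $\prec$ for the resulting order. With $0/0=0$, set
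$$\rho_i=\max\Big(m_i,\ \max_{k\prec i}b_{ik}/m_k\Big).$$
Then $a_i\le\rho_i$, $b_{ij}\le\rho_i$ and $b_{ij}\le\rho_i\rho_j$.

Each $U_l$ is a quadratic polynomial in $w$ without square terms. It satisfies $|\partial_{w_i}U_l|\lesssim\rho_i$ and $|\partial_{w_i}\partial_{w_j}U_l|\le2\rho_i\rho_j$. The partial derivatives of $G$ of order $r$ are bounded by $C_rL^r$. The chain rule now gives (A.7).

For (A.8), put
$$Y_i=a_i+\sum_{k\prec i}b_{ik}/|z_k|.$$
If $|z_k|=0$, then $b_{ik}=0$ almost surely by regularity, so $Y_i$ is finite. Because $|z_k|\le\min(1,m_k)$, we have $\rho_i\le Y_i$ for every singleton and for the second member of every pair.

Now let $(i,j)$ be a pair with $i$ first, so that $d_i\ge d_j$. Either $\rho_i\le Y_i$ or $\rho_i=b_{ij}$. Also $\rho_j\le\max(1,b_{ij})$, since $b_{jk}\le m_k$ for all $k$. Hence the two factors of this pair in (A.8) have product at most
$$Y_i^{d_i}Y_j^{d_j}+b_{ij}^{d_i}+b_{ij}^q.$$
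A singleton contributes at most $Y_i^{d_i}$.

The number of possible ordered partitions is bounded. It therefore suffices to bound the expectation of the product of these majorants for each fixed ordered partition, without restricting to the event that it occurs.

Condition on $z_j$, $j\notin A$, and put $R=|A|+\sum_l|S_l|$. Given also the vectors preceding $i$, regularity gives $\|Y_i\|_q\le K_0RN^{-1/2}$. Given the blocks preceding a pair, it gives $\|b_{ij}\|_q\le K_0^2/N$, so that
$$\mathrm E(b_{ij}^{d_i}+b_{ij}^q)\le CN^{-d_i}\le CN^{-(d_i+d_j)/2}.$$
Integrating the blocks from last to first yields the bound $CR^{q|A|}N^{-\sum d_i/2}$.

Finally, $|z_j|\le1$ and $\sum_j\mathrm E|z_j|^2\le K_0^2$. Thus (A.1) and (A.6) give $\||S_l|\|_r\le C_r(1+\Lambda)^{1/2}$ for every $r\ge2$. This proves (A.8). ∎

Put $O_i=O_i^1$ and $M_i=O_i+D_i$. Let $\partial_i^0f$ be the derivative of $f(\dots,wz_i,\dots)$ at $w=0$. Operators with different indices commute, and a set subscript denotes a product.

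Regard these operators as functionals of a function of $w$. By (5), $M_i-\partial_i^0$ annihilates polynomials of degree less than $Q$. Both $O_i-\partial_i^0$ and $D_i$ annihilate polynomials of degree less than 3.

By Taylor's formula with integral remainder, each of these three functionals is an integral of the $r$th derivative against a signed measure on $[-W,W]$ of total variation $\lesssim1$. We may take

- $r\in\{1,Q\}$ for $M_i-\partial_i^0$;
- $r\in\{1,3\}$ for $O_i-\partial_i^0$;
- $r\in\{0,3\}$ for $D_i$.

We choose $r$ separately for each index and apply (A.7). A product of operators with distinct indices in $A$, applied to $g$, is then $\lesssim$ the product of the following factors in absolute value:
$$M_i-\partial_i^0:\ \min(\rho_i,\rho_i^q),\qquad O_i-\partial_i^0:\ \min(\rho_i,\rho_i^s),\qquad\partial_i^0:\ \rho_i,\qquad D_i:\ \min(1,\rho_i^3).\tag{A.9}$$

**Lemma 2.** *Under $H_0$, let $B,H$ be disjoint sets with $1\le|B|+|H|\le J+1$, and let $0\le\theta\le1$. Then*
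$$\Big|\mathrm E\,M_BO_H\prod_{j\notin B\cup H}(I-\theta O_j)\,g\Big|\lesssim N^{-(q|B|+s|H|)/2}.$$

*Proof.* Fix the signs and put $A=B\cup H$. The operator $I-\theta O_j$ reverses the sign of $z_j$ with probability $\theta/2$. This preserves independence, regularity and (A.6). We may therefore absorb these operators into the laws of $z_j$, $j\notin A$.

Write $M_i=(M_i-\partial_i^0)+\partial_i^0$ and $O_i=(O_i-\partial_i^0)+\partial_i^0$, and expand the product. Consider the term in which $\partial_i^0$ is chosen exactly for $i\in A'$.

This term is integrable by Lemma 1 and linear in each $z_i$, $i\in A'$. By independence and (A.5), its expectation equals $N^{-(q-1)|A'|/2}$ times the expectation with those $z_i$ replaced by $z^\circ$.

Now apply (A.9) and (A.8), with $d_i=1$ on $A'$, $d_i=q$ on $B\setminus A'$ and $d_i=s$ on $H\setminus A'$. In total, each index of $A'\cup B$ contributes $N^{-q/2}$ and each remaining index contributes $N^{-s/2}$. Since $s\le q$, the claim follows. ∎

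### Proof of Theorem 1

Let $\bar g$ be the average of $g$ over the signs. The operator $\prod_j(I-O_j)$ gives all the $z_j$ independent fair signs. After this, $U_0,\dots,U_L$ are i.i.d. for fixed $z_1,\dots,z_N$. The rank of $U_0+e_0/L$ is then uniform, and the mean of $\chi$ is $\alpha$. Hence $\prod_j(I-O_j)\bar g=\alpha$ identically.

Also $\bar g(-z_1,\dots,-z_N)=\bar g(z_1,\dots,z_N)$. Thus $\prod_{j\ne i}(I-O_j)\bar g$ is even in $z_i$, and $M_i$ annihilates it. The polynomials
$$\Pi_B(\theta)=\mathrm E\,M_B\prod_{j\notin B}(I-\theta O_j)\,g$$
therefore satisfy
$$\Pi_\emptyset(1)=\alpha,\qquad\Pi_{\{i\}}(1)=0.\tag{A.10}$$

Substituting $D_i=M_i-O_i$ in (6) gives
$$\mathrm E\tilde\phi=\sum_{|B|\le J}\ \sum_{\substack{H\cap B=\emptyset\\|H|\le J-|B|}}(-1)^{|H|}\,\mathrm E\,M_BO_Hg.$$
There are at most $N^{|B|+|H|}$ terms with given cardinalities. By Lemma 2, the terms with $|B|\ge2$ contribute $\lesssim N^{-(q-2)}$ in total.

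For $|B|\le1$, the inner sum is the Taylor polynomial of $\Pi_B$ at 0, of degree $J-|B|$, evaluated at 1. Put $k=J+1-|B|$. By Lemma 2, the inner sum differs from $\Pi_B(1)$ by at most
$$\sup_{0\le\theta\le1}|\Pi_B^{(k)}(\theta)|/k!\lesssim N^kN^{-(q|B|+sk)/2}.$$
Summing over $|B|\le1$ gives $\lesssim N^{-\gamma(J+1)}\le N^{-(q-2)}$. With (A.10), we obtain
$$|\mathrm E\tilde\phi-\alpha|\lesssim N^{-(q-2)}.\tag{A.11}$$

It remains to bound the effect of clipping. Put $\Xi=\sum_{1\le|A|\le J}|D_Ag|$ and $h=2^J$. Since $\omega\le g\le1-\omega$, we have $|\phi-\tilde\phi|\le\Xi\,1\{\Xi>\omega\}$.

By the choice of $t$, each term of $\Xi$ is at most $\omega/(2h)$. If $\Xi>\omega$, deleting fewer than $h$ terms thus leaves a sum of at least $\Xi/2$. On this event,
$$\sum_{A_1,\dots,A_h\text{ distinct}}\ \prod_{k=1}^h|D_{A_k}g|\ \ge\ (\Xi/2)^h\ \ge\ 2^{-h}\omega^{h-1}\,\Xi.$$

The union $A$ of $2^J$ distinct nonempty sets has more than $J$ elements. Apply Lemma 1 to this union, with all $d_i=s$. By (A.9),
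$$\prod_k|D_{A_k}g|\lesssim\prod_{i\in A}\min(1,\rho_i^3)\le\prod_{i\in A}\min(\rho_i,\rho_i^s),$$
and the expectation is $\lesssim N^{-s|A|/2}$. There are $O(N^u)$ tuples whose union has $u$ elements. Therefore
$$\mathrm E|\phi-\tilde\phi|\lesssim\sum_{u=J+1}^{hJ}N^{-\gamma u}\lesssim N^{-(q-2)}.$$
Combine this with (A.11), average over the pilot samples, and use $N\ge n_1/(6L)$. ∎

### Proof of Theorem 2

Take any sequence of dimensions, sample sizes and laws as in the theorem. It suffices to prove convergence along a subsequence. Put
$$\lambda=\frac{\|\delta\|^2}{\|\Psi\|_F},\qquad V=\frac{T_{CQ}}{\|\Psi\|_F},\qquad\zeta_\delta=\frac{\|\xi+\delta\|^2-\operatorname{tr}\Psi}{\|\Psi\|_F}.$$

We may assume that $\lambda\to\lambda_0\in[0,\infty]$ and that the ordered eigenvalues of $\Psi/\|\Psi\|_F$ converge to numbers $v_r$. Then $\zeta_0$ converges in law to
$$\zeta=\sum_rv_r(Z_r^2-1)+\Big\{2\Big(1-\sum_rv_r^2\Big)\Big\}^{1/2}Z_0,$$
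where the $Z_r$ are independent standard normals. This law is continuous and its support is an interval. It thus has a unique upper $\alpha$ quantile $c_\alpha$.

Since $\Sigma_x=\Sigma_1/L+\Sigma_2/L'$ and $L,N\to\infty$,
$$\Psi\preceq\Sigma_x/N\preceq\{1+o(1)\}\Psi.\tag{A.12}$$
Also $\|\Sigma_x\|_F\le\tau\le\|\Sigma_x\|_F+\|\delta\|^2$. Hence $\Lambda\to\lambda_0$, and $\tau\sim N\|\Psi\|_F$ if $\lambda_0<\infty$.

By (A.4), nothing is trimmed with probability tending to one. On that event $U_l=(\tau/\hat\tau)U_l^\circ$, where
$$U_l^\circ=(N\tau)^{-1}\sum_{i\ne j}\varepsilon_{li}\varepsilon_{lj}x_i^\top x_j.$$
Direct calculation gives
$$\mathrm EU_0^\circ=(1-1/N)\Lambda,\qquad\mathrm{Var}(U_0^\circ)\le2+4\Lambda,\qquad\mathrm E(U_l^\circ)^2\le2\quad(l\ge1).\tag{A.13}$$

*The correction vanishes.* Given (A.3), Lemma 1 and (A.9) yield $\mathrm E\Xi\lesssim(1+\Lambda)^{QJ/2}N^{-\gamma}$. This tends to zero if $\Lambda\le N^{\gamma/(QJ)}$, because $L=N^{o(1)}$.

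Otherwise $\Lambda$ exceeds every fixed power of $L$. For each $l$,
$$\mathrm E\sum_i\Big(\sum_{j\ne i}\frac{\varepsilon_{lj}x_i^\top x_j}{N\tau}\Big)^2\le1+\Lambda,\qquad\mathrm E\sum_{i\ne j}\Big(\frac{x_i^\top x_j}{N\tau}\Big)^2\le1.$$
Thus rescaling at most $J$ vectors by weights in $[-W,W]$ changes the $U_l$ by $O_P\{W^2(L\Lambda)^{1/2}\}=o_P(\Lambda)$, uniformly over $l$ and over all such rescalings.

By (A.13), with probability tending to one, $U_0$ exceeds all the other $U_l$ by more than 2 after every rescaling. Then $g$ has the same value after every rescaling, so $\Xi=0$. In both cases $\phi-g\to0$ in probability.

*Comparison with $T_{CQ}$.* Let $\bar U=\tau U_0^\circ/(N-1)$. Its average over the orderings of the two samples is $T_{CQ}$. So $T_{CQ}$ is a conditional expectation of $\bar U$, and $\mathrm E(\bar U-T_{CQ})^2=\mathrm{Var}(\bar U)-\mathrm{Var}(T_{CQ})$. Here
$$\mathrm{Var}(\bar U)=\frac{2\|\Sigma_x\|_F^2}{N(N-1)}+\frac{4\delta^\top\Sigma_x\delta}{N},\qquad\mathrm{Var}(T_{CQ})\ge2\|\Psi\|_F^2+4\delta^\top\Psi\delta.$$
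By (A.12), $\mathrm{Var}(V)=O(1+\lambda)$, and $U_0^\circ-V\to0$ in probability if $\lambda_0<\infty$.

For normal samples, $V=\zeta_\delta+o_P(1)$ with $\xi=\bar y_1-\bar y_2-\delta$, since $\mathrm{Var}(\operatorname{tr}\hat\Psi)\le2\|\Psi\|_F^2/(n_1-1)$. For all laws in $\mathcal P$, the uniform law of large numbers above gives $\operatorname{tr}\hat\Psi/\operatorname{tr}\Psi\to1$ in probability. Hence
$$(F_{n,p}-1)\operatorname{tr}\Psi/\|\Psi\|_F=V\{1+o_P(1)\}.$$
Applying this to normal null samples shows that $(F^*_\alpha-1)\operatorname{tr}\Psi/\|\Psi\|_F\to c_\alpha$. Therefore
$$\phi^*=1\{V>c_\alpha+o_P(1)\},\qquad\beta^*=\Pr\{\zeta_\delta>c_\alpha+o(1)\}.\tag{A.14}$$

*The case $\lambda_0=\infty$.* By Chebyshev's inequality, $U_0$, $V$ and $\zeta_\delta$ tend to infinity in probability. By (A.13), the fraction of $l\ge1$ with $U_l>U_0-2$ tends to zero in probability. So $g$ and $\phi^*$ tend to one in probability, and $\beta^*\to1$.

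*The case $\lambda_0<\infty$.* We use Lindeberg's replacement argument, as in Wang and Xu (2022). For $U_0^\circ$, replace the $x_i$ one at a time by normal vectors with the same mean and covariance. For $(U_1^\circ,U_2^\circ)$, do the same with the vectors $(\varepsilon_{1i}x_i,\varepsilon_{2i}x_i)$, whose covariance is $\operatorname{diag}(\Gamma,\Gamma)$.

The statistics are affine in the vector being replaced, and the first two conditional moments agree. By (A.1) and (A.2), the centred contribution of that vector has $s$th absolute moment at most $C(1+\Lambda)^{s/2}N^{-s/2}$. Expectations of functions with three bounded derivatives therefore change by $O(N^{1-s/2})$ in total.

It follows that $U_0^\circ$, $V$ and $\zeta_\delta$ have a common limit law along a subsequence. This law has no atoms. Indeed, a nonzero quadratic polynomial $f$ in normal variables satisfies $\Pr(|f|\le a\|f\|_2)\le Ca^{1/2}$ with an absolute constant (Carbery and Wright, 2001), and $\mathrm{Var}(\zeta_\delta)\ge2$.

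After replacement, $U_1^\circ$ and $U_2^\circ$ are independent. Each equals $(\|\xi'\|^2-\operatorname{tr}\Gamma)/\tau+o_P(1)$ for some $\xi'\sim N(0,\Gamma)$. Since $\Gamma/\tau-\Psi/\|\Psi\|_F\to0$ in Frobenius norm, the original pair converges in law to two independent copies of $\zeta$.

By Chebyshev's inequality, the empirical distribution function of $U_1,\dots,U_L$ converges in probability to that of $\zeta$. The perturbations in $G$ are at most $1/L$, so $g-1\{V>c_\alpha\}\to0$ in probability. Both assertions now follow from (A.14) and bounded convergence. ∎

### Proof of Theorem 3

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and $u$ a leading unit eigenvector. Let $b\ge2$ be a constant to be chosen. Draw the second sample from $N(0,\Sigma)$, and let
$$y_{1j}=\xi_j+\lambda_1^{1/2}\big(hn_1^{-1/2}-bn_1^{1/2}I_j\big)u,$$
where the $\xi_j\sim N(0,\Sigma)$ and $I_j\sim\mathrm{Bernoulli}(\pi)$ are independent. Write $f(h,\pi)=\mathrm E\psi$.

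Given the $I_j$, the parameter $h$ is a normal shift with unit information. The $k$th derivative in $\pi$ of the joint law of the $I_j$ has total variation at most $(2n_1)^k$. Hence
$$|\partial_h^j\partial_\pi^kf|\le\sqrt{j!}\,(2n_1)^k.\tag{A.15}$$

*Curvature of the oracle power.* At $\pi=0$ the oracle power is
$$\beta^*(h)=\Pr\{(Z_1+ah)^2>Y\},\qquad a^2=\frac{n_2}{n_1+n_2}\ge\frac12,\qquad Y=\frac{c'-\sum_{r\ge2}\lambda_rZ_r^2}{\lambda_1}.$$
Here $c'$ is the upper $\alpha$ quantile of $\sum_r\lambda_rZ_r^2$. With $\varphi$ the standard normal density,
$$(\beta^*)''(0)=2a^2\,\mathrm E\{Y_+^{1/2}\varphi(Y_+^{1/2})\}.$$

Choose $y_0>0$ with $\Pr(Z^2\le y_0)=(1-\alpha)/2$. Since $\Pr(Z_1^2\le Y)=1-\alpha$, we have $\Pr(Y>y_0)\ge(1-\alpha)/2$.

Chebyshev's inequality gives $\mathrm EY\le1+(2/\alpha)^{1/2}/\eta$, and $\mathrm{Var}(Y)\le2/\eta^2$. So $\Pr(Y>y_1)\le(1-\alpha)/4$ for some $y_1=y_1(\alpha,\eta)$. Consequently $(\beta^*)''(0)\ge4c_0$ for some $c_0=c_0(\alpha,\eta)\in(0,1)$.

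*Curvature of the power of $\psi$.* The function $f(h,0)-\beta^*(h)$ is bounded by $\epsilon_0$, and its third derivative is bounded by $2\sqrt6$. A central second difference with step $\epsilon_0^{1/3}$ bounds its second derivative at zero by $6\epsilon_0^{1/3}$ in absolute value. Taking $\epsilon_0=(c_0/6)^3$ gives $\partial_h^2f(0,0)\ge3c_0$.

*A curve of null laws.* The null hypothesis holds when $\pi=h/(bn_1)$. Put $\ell(h)=f(h,h/(bn_1))$ for $0\le h\le1$. By (A.15),
$$\ell''(0)\ge3c_0-4/b-4/b^2,\qquad|\ell'''|\le11.$$
Take $b=6/c_0$. Then $\ell''\ge c_0$ on $[0,c_0/11]$. For $0<h\le c_0/22$ we obtain $\ell(0)-2\ell(h)+\ell(2h)\ge c_0h^2$, and so
$$\max_{j=0,1,2}|\ell(jh)-\alpha|\ge c_0h^2/4.\tag{A.16}$$

It remains to check Condition C2 for these three laws. On the curve,
$$y_{11}=\xi_1-\lambda_1^{1/2}bn_1^{1/2}(I_1-\pi)u.$$
For any $v$, we have $\mathrm{Var}(v^\top y_{11})\ge v^\top\Sigma v\ge\lambda_1(v^\top u)^2$. Also $\|I_1-\pi\|_q\le2\pi^{1/q}$. Condition C2 therefore holds if
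$$\|Z\|_q+2bn_1^{1/2}\pi^{1/q}\le K.$$
For $\pi\le2h/(bn_1)$, this is ensured by $h=c_1n_1^{1-q/2}$ with a sufficiently small $c_1=c_1(\alpha,\eta,q,K)\le c_0/22$. Substitution in (A.16) proves the theorem. ∎

### Proof of Theorem 4

All normal laws with $\Sigma_1=\Sigma_2\ne0$ belong to $\mathcal P$. The lower bound is thus Theorem 3 with $\Sigma$ of rank one.

For the upper bound, take $Q=\max(4,\lceil q\rceil)$. There is a fixed $L$ such that $\sup_{\mathcal P}|\mathrm E\phi-\beta^*|\le\epsilon$ for all large $n_1$, all $n_2\ge n_1$ and all $p$. Otherwise we could choose, for each $L$, a violation with $n_1\ge e^L$, contradicting Theorem 2. Theorem 1 with this $L$ completes the proof. ∎
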